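\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Fd}{\mathbb F_d}

\setlist{nosep}
\allowdisplaybreaks

\title{A Short Proof of Chou's Capacity Formula for Noninteractive Commitment with Limited Entanglement Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a channel of prime-power input dimension $d$ that applies a random Heisenberg--Weyl operator with index $Z$ and gives the receiver a correlated classical flag $F$. Assume that every Fourier coefficient of the noise is nonzero for at least one value of the flag. Chou showed that the noninteractive string commitment capacity at entanglement rate $E$ is then $\min\{H(Z|F),\log_2d+E\}$, and that a weaker spanning condition suffices for the capacity $H(Z|F)$ with unrestricted entanglement. We give a short, self-contained proof of both statements. The protocol consists of a graph state, a linear map, and a threshold test, and one hashing inequality selects both the graph and the map. The argument needs no commitment coding theorem, no stabilizer formalism, and no typical sets. The converse follows by handing the receiver the classical noise sequence.
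\end{abstract}

\section{Introduction}
\label{sec:introduction}

A commitment scheme lets Alice fix a string now and show it to Bob later \cite{blum}. An honest opening should be accepted (Correctness), Bob should remain ignorant of the string until it is opened (Hiding), and Alice should be unable to change it (Binding). Against unbounded parties, noiseless classical or quantum communication cannot provide all three properties \cite{mayers,lochau}, but a noisy channel can \cite{crepeau}. The optimal rate was found for discrete memoryless channels in \cite{wni} and, under restrictions on interaction, for classical--quantum channels in \cite{hw}. In both models the channel input is classical.

Chou \cite{chou} recently treated a family of channels with quantum inputs. Each use applies a Heisenberg--Weyl operator with random index $Z$ to a qudit of prime-power dimension $d$ and attaches a classical flag $F$. Under a Fourier condition on the law of $(F,Z)$, the noninteractive capacity with $E$ bits of preshared entanglement per use is $\min\{H(Z|F),\log_2d+E\}$. In this paper, we reprove this result, including its variant for unrestricted entanglement, with the same hypotheses and security definitions.

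Our achievability proof starts from a graph state on $\ell+c$ qudits, of which Alice holds $\ell$ and Bob holds $c$. Weyl operators on Alice's qudits translate the labels of the associated basis by a linear function of their index. For a random graph this function is a nearly universal hash, so it retains about $\ell\min\{H(Z|F),\log_2d+E\}$ bits of the entropy of the noise. A random linear map then hashes many such blocks into a nearly uniform string, which acts as a one-time pad on Alice's message. The same inequality analyzes both hashing steps. For binding, Bob divides by the nonzero Fourier coefficients of the noise and obtains a statistic that detects a false opening.

For the converse, we observe that a receiver who is told $Z^n$ can undo the channel and that this information costs only $nH(Z|F)$ bits.

\emph{Comparison with the most closely related work.}
To our knowledge, the only earlier proof is that of \cite{chou}. We keep its plan of an inner quantum basis and an outer classical code, its extractor that reads the noise from the environment, and the Fano and dimension bounds of its converse. The remaining parts are replaced as follows.
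\begin{itemize}
\item The inner code of \cite{chou} comes from a joint eigenspace of a random self-orthogonal subspace. Its analysis uses a trace computation, transitivity of the symplectic group, and two typicality restrictions. We use one explicit formula and a matrix with independent entries (Lemma~\ref{lem:graph}).
\item The outer code of \cite{chou} is imported from \cite[Props.~7 and~8]{wni}, whose proofs use typical sequences, Chernoff sampling, and expurgation. We use one linear map (Lemma~\ref{lem:outer}) and prove security directly.
\item To apply \cite{wni}, \cite{chou} characterizes when the induced channel is nonredundant. We write down the test instead (Lemma~\ref{lem:block}).
\item The converse of \cite{chou} bounds the information in the quantum environment through a purification. With the classical sequence $Z^n$ in its place, the chain rule suffices.
\end{itemize}

Several of our tools are known. Lemma~\ref{lem:hash} is a variant of Hayashi's privacy amplification bound \cite[Th.~1]{hayashi11}. The translation of Pauli errors into classical errors by a graph state underlies codeword stabilized codes \cite{cssz,czc,shb}. Random graph codes appear in \cite{kw}, and the binary case of our collision estimate appears, for instance, in \cite{kapshikar}. Coset coding is due to Wyner \cite{wyner}, and its linear form for additive channels is analyzed in \cite{hayashi11}. Combining wiretap coding with a minimum distance is the idea of \cite{wni}, and \cite{imai,wht} give hashing-based commitments that use public messages in the commit phase. Verification by a zero-mean statistic and Chebyshev's inequality follows \cite{hayashi22,hw}. We prove everything that we take from these works. Our outside inputs are the inequalities of Jensen, Chebyshev, Pinsker, and Fano, and textbook properties of trace distance and quantum entropy \cite{wilde}.

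Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model, and Section~\ref{sec:main} states the theorem. Achievability is the subject of Section~\ref{sec:achievability} and the converse that of Section~\ref{sec:converse}. We conclude in Section~\ref{sec:conclusion}.

\section{Notation}
\label{sec:notation}

Throughout, $d$ is a power of a prime $p$, and $\chi(\xi)\triangleq\exp(2\pi\mathrm i\operatorname{tr}(\xi)/p)$, where $\operatorname{tr}:\Fd\to\mathbb F_p$ is the field trace. Thus $\chi$ is a nontrivial additive character, and $\sum_{j\in\Fd^\nu}\chi(x\cdot j)=0$ for every nonzero $x\in\Fd^\nu$. For $z=(a,b)\in\Fd^2$, the Heisenberg--Weyl operator $W_z$ acts on a qudit by
\[
W_z|j\rangle\triangleq\chi(bj)|j+a\rangle,\qquad j\in\Fd .
\]
For a sequence $z$, $W_z$ is the tensor product of these operators, and identity factors on other systems are omitted. We set $[(a',b'),(a,b)]\triangleq b'a-a'b$, so that every $\Fd$-linear form on $\Fd^2$ equals $[u,\cdot\,]$ for some $u$. The uniform distribution on a set that is clear from context is written $\mathrm{unif}$.

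\section{Problem Statement}
\label{sec:problem}

We work in the model of \cite{chou}, which we now recall.

\subsection{Channel model}

Let $(F,Z)$ have distribution $q$ on $\mathcal F\times\Fd^2$, with $\mathcal F$ finite. The channel $\mathcal N_q:A\to FB$ is obtained from the isometry
\begin{equation}
V_q|\psi\rangle^A\triangleq\sum_{f,z}\sqrt{q(f,z)}\,|f\rangle^F\,W_z|\psi\rangle^B\,|f,z\rangle^E
\label{eq:isometry}
\end{equation}
by discarding the environment $E$, which neither party can access.

\subsection{Commitment protocols}

\begin{definition}
In an $(n,k,K)$ noninteractive protocol, Alice and Bob begin with systems $E_A$ and $E_B$ in a pure state of Schmidt rank at most $K$. To commit to $S\in\{0,1\}^k$, Alice prepares systems $A^nR_A$ from $S$ and $E_A$, keeps $R_A$, and sends $A^n$ through $\mathcal N_q^{\otimes n}$. Bob sends nothing. He processes $F^nB^nE_B$ into a classical register $C_{\mathrm{com}}$ and a quantum register $B_{\mathrm{aux}}$. To reveal, Alice produces a classical message $D$ from $R_A$. From $(C_{\mathrm{com}},D)$, Bob computes a string $\widehat S$ and a bit $J$, where $J=0$ means acceptance.
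\end{definition}

\begin{definition}
The protocol has errors $\alpha,\beta,\gamma\in[0,1]$ if the following hold.
\begin{enumerate}
\item \emph{Correctness.} With honest parties, $\Prb[J=0,\widehat S=s\mid S=s]\ge1-\alpha$ for all $s$.
\item \emph{Hiding.} For each strategy of Bob, there is a state $\tau$ such that, for all $s$, his state $\theta_s$ after an honest commitment to $s$ satisfies $\|\theta_s-\tau\|_1\le\beta$.
\item \emph{Binding.} For each commit strategy of Alice against an honest Bob, there is a measurement of $B_{\mathrm{aux}}E^n$, selected by the value of $C_{\mathrm{com}}$, whose outcome $\widetilde S\in\{0,1\}^k$ satisfies $\Prb[J=0,\widehat S\ne\widetilde S]\le\gamma$ for all reveal strategies. We call this measurement the extractor.
\end{enumerate}
\end{definition}

\begin{definition}
For $E\ge0$, $C_{\mathrm{com}}(E;\mathcal N_q)$ is the supremum of $\liminf_n k_n/n$ over sequences of $(n,k_n,K_n)$ protocols with vanishing errors and $\limsup_n n^{-1}\log_2K_n\le E$. Requiring $K_n=1$ defines $C_{\mathrm{com}}(\mathcal N_q)$, and dropping the constraint on $K_n$ defines $C^{\mathrm{EA}}_{\mathrm{com}}(\mathcal N_q)$.
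\end{definition}

\section{Main Result}
\label{sec:main}

The following is the main theorem of \cite{chou}.

\begin{theorem}[{\cite[Th.~1]{chou}}]
\label{thm:main}
Define $\widehat q_f(u)\triangleq\sum_{z}q(f,z)\chi([u,z])$, and let $\mathcal S_q$ be the set of $u\in\Fd^2$ such that $\widehat q_f(u)\ne0$ for at least one $f\in\mathcal F$.
\begin{enumerate}[(i)]
\item If $\mathcal S_q=\Fd^2$, then, for all $E\ge0$,
\[
C_{\mathrm{com}}(E;\mathcal N_q)=\min\{H(Z|F),\log_2d+E\},
\]
and $C_{\mathrm{com}}(\mathcal N_q)=\min\{H(Z|F),\log_2d\}$.
\item If $\operatorname{span}_{\mathbb F_p}\mathcal S_q=\Fd^2$, and in particular if $\mathcal S_q=\Fd^2$, then
$C^{\mathrm{EA}}_{\mathrm{com}}(\mathcal N_q)=H(Z|F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:achievability} for the lower bounds and Section~\ref{sec:converse} for the upper bounds.
\end{proof}

\begin{remark}
The hypotheses on $\mathcal S_q$ enter only through the test function of Lemma~\ref{lem:block}. The converse holds for every $q$.
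\end{remark}

\section{Achievability of Theorem \ref{thm:main}}
\label{sec:achievability}

Section~\ref{subsec:hash} proves the hashing inequality. Section~\ref{subsec:block} uses it to choose the graph state of one block, and Section~\ref{subsec:protocol} uses it again to join $m$ blocks into a protocol. Section~\ref{subsec:security} checks the three security conditions.

\subsection{A hashing inequality}
\label{subsec:hash}

\begin{lemma}[Adapted from {\cite[Th.~1]{hayashi11}}]
\label{lem:hash}
Let $(G^m,N^m)$ consist of $m$ independent copies of a finite-valued pair $(G,N)$, and let $R<H(N|G)$. There is a sequence $\epsilon_m\to0$ with the following property. If $\lambda\le mR$ and $h$ is a random function, independent of $(G^m,N^m)$, with $\Prb[h(x)=h(x')]\le2^{-\lambda}$ for all $x\ne x'$, then
\[
\E_h H(h(N^m)|G^m)\ge\lambda-\epsilon_m .
\]
\end{lemma}

\begin{proof}
Write $P\triangleq P_{N^m|G^m}(N^m|G^m)$ and $\vartheta(\mu)\triangleq\E[(2^RP_{N|G}(N|G))^\mu]$. Since $\vartheta(0)=1$ and $\vartheta'(0)=(R-H(N|G))\ln2<0$, we can fix $\mu\in(0,1]$ with $\vartheta(\mu)<1$. Then
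\begin{align*}
\E_h H(h(N^m)|G^m)
&=-\E\log_2\sum_{x:\,h(x)=h(N^m)}P_{N^m|G^m}(x|G^m)\\
&\overset{(a)}{\ge}-\E\log_2(P+2^{-\lambda})
=\lambda-\E\log_2(1+2^\lambda P)
\overset{(b)}{\ge}\lambda-\frac{\vartheta(\mu)^m}{\mu\ln2},
\end{align*}
where $(a)$ is Jensen's inequality for the average over $h$, and $(b)$ uses $\lambda\le mR$ and $\ln(1+y)\le y^\mu/\mu$. The latter holds for $y\ge0$ because $(1+y)^\mu\le1+y^\mu\le\exp(y^\mu)$.
\end{proof}

\subsection{Graph states on one block}
\label{subsec:block}

A block has $\nu\triangleq\ell+c$ qudits. Alice holds the first $\ell\ge1$, and Bob holds the last $c\ge0$. Given a $\nu\times\nu$ matrix $T$ over $\Fd$, define
\[
|\psi_x\rangle\triangleq d^{-\nu/2}\sum_{j\in\mathcal X}\chi(j^\top Tj+x\cdot j)\,|j\rangle,
\qquad x\in\mathcal X\triangleq\Fd^\nu .
\]
For $z=((a_i,b_i))_{i\le\ell}$, pad $a$ and $b$ with $c$ zeros and define the linear map
\[
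\pi(z)\triangleq b-(T+T^\top)a\in\mathcal X .
\]

\begin{lemma}
\label{lem:graph}
The vectors $|\psi_x\rangle$ form an orthonormal basis, and, up to a phase,
\begin{equation}
W_z|\psi_x\rangle=|\psi_{x+\pi(z)}\rangle .
\label{eq:shift}
\end{equation}
If $T$ is uniformly random, then $\Prb[\pi(z)=\pi(z')]\le d^{-(\nu-1)}$ for all $z\ne z'$.
\end{lemma}

\begin{proof}
We have $\langle\psi_x|\psi_y\rangle=d^{-\nu}\sum_j\chi((y-x)\cdot j)=\mathds 1\{x=y\}$. The coefficient of $|j\rangle$ in $d^{\nu/2}W_z|\psi_x\rangle$ is
\[
\chi\big((j-a)^\top T(j-a)+(x+b)\cdot(j-a)\big)
=\chi\big(a^\top Ta-(x+b)\cdot a\big)\,\chi\big(j^\top Tj+(x+\pi(z))\cdot j\big),
\]
which proves \eqref{eq:shift}.

By linearity, it remains to bound $\Prb[\pi(z)=0]$ for $z\ne0$. If $a=0$, then $\pi(z)=b\ne0$. Otherwise, pick $i$ with $a_i\ne0$ and condition on all entries of $T$ except the $T_{i'i}$ with $i'\ne i$. For each $i'\ne i$, coordinate $i'$ of $\pi(z)$ is then a constant minus $T_{i'i}a_i$. These $\nu-1$ coordinates are independent and uniform.
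\end{proof}

By \eqref{eq:shift}, $\ell$ channel uses add $N\triangleq\pi(Z^\ell)$ to the label $x$ and output the flags $G\triangleq F^\ell$. We need $N$ to have large entropy, and we need a way to recognize its translates.

\begin{lemma}
\label{lem:block}
Assume one of the following:
\begin{enumerate}[(i)]
\item $\mathcal S_q=\Fd^2$, $E\ge0$, and $R<\min\{H(Z|F),\log_2d+E\}$;
\item $\operatorname{span}_{\mathbb F_p}\mathcal S_q=\Fd^2$, $E=\log_2d$, and $R<H(Z|F)$.
\end{enumerate}
Then there are $\ell$, $c$, $T$, and $\phi:\mathcal F^\ell\times\mathcal X\to\mathbb R$ such that $c\log_2d\le\ell E$, $H(N|G)>\ell R$, and
\begin{equation}
\E\phi(G,N)=0,\qquad \E\phi(G,N+x)\ge1\quad\text{for all }x\ne0 .
\label{eq:test}
\end{equation}
\end{lemma}

\begin{proof}
Call $v\in\mathcal X$ \emph{visible} if $\kappa_v\triangleq\E[\mathds 1\{G=g_v\}\chi(v\cdot N)]\ne0$ for some $g_v\in\mathcal F^\ell$. Writing the linear form $v\cdot\pi(z)$ as $\sum_i[u_i,z_i]$ gives
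\[
\E[\mathds 1\{G=f^\ell\}\chi(v\cdot N)]=\prod_{i=1}^\ell\widehat q_{f_i}(u_i),
\]
so $v$ is visible whenever all the $u_i$ lie in $\mathcal S_q$.

In case (i), every $v$ is therefore visible, whatever $T$ is. Take $R<R'<\min\{H(Z|F),\log_2d+E\}$ and $c\triangleq\lfloor\ell E/\log_2d\rfloor$. For large $\ell$, we have $d^{-(\nu-1)}\le2^{-\ell R'}$. By Lemma~\ref{lem:graph}, we may apply Lemma~\ref{lem:hash} to the pair $(F,Z)$, the rate $R'$, and the random map $\pi$. Hence, for large $\ell$, some $T$ gives $H(N|G)\ge\ell R'-o(1)>\ell R$.

In case (ii), take $\ell=c=1$ and $T=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Then $\pi(a,b)=(b,-a)$ is a bijection, so $H(N|G)=H(Z|F)>R$. Also $v\cdot\pi(z)=[-v,z]$, so every element of $-\mathcal S_q$ is visible.

In both cases the visible vectors generate $\mathcal X$ as an additive group. Define
\[
\phi_0(g,y)\triangleq\sum_{v\text{ visible}}\operatorname{Re}\left(1-\frac{\mathds 1\{g=g_v\}\chi(v\cdot y)}{\kappa_v}\right),
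\quad\text{so that}\quad
\E\phi_0(G,N+x)=\sum_{v\text{ visible}}\big(1-\operatorname{Re}\chi(v\cdot x)\big).
\]
The last sum vanishes at $x=0$. It is positive for $x\ne0$, because the proper subgroup $\{v:\chi(v\cdot x)=1\}$ cannot contain all visible vectors. A large multiple of $\phi_0$ satisfies \eqref{eq:test}.
\end{proof}

\subsection{The protocol}
\label{subsec:protocol}

Rate zero is trivial, so fix $R>0$ and $\ell,c,T,\phi$ as in Lemma~\ref{lem:block}. We use $n=m\ell$ channel uses and let $m\to\infty$. For other blocklengths, Alice feeds a fixed state to the fewer than $\ell$ extra uses, and Bob ignores them.

Apply $\pi$ block by block, so that $N^m=\pi(Z^n)$ and $G^m=F^n$. For $x\in\mathcal X^m$, let $|x|$ be the number of nonzero blocks, and let $\Psi_x$ be the projector onto $|\psi_{x_1}\rangle\otimes\cdots\otimes|\psi_{x_m}\rangle$. Set
\[
w\triangleq m^{2/3},\qquad t\triangleq\lceil m^{3/4}\rceil,\qquad r\triangleq\lfloor nR/\log_2d\rfloor,\qquad k\triangleq\lfloor(r-t)\log_2d\rfloor .
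\]

\begin{lemma}
\label{lem:outer}
For all large $m$, there is a linear map $h:\mathcal X^m\to\Fd^{r-t}\times\Fd^t$ such that
\begin{enumerate}[(i)]
\item $|x|>2w$ for every nonzero $x$ with $h(x)\in\Fd^{r-t}\times\{0\}$;
\item $\Delta_m\triangleq r\log_2d-H(h(N^m)|G^m)$ tends to $0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h$ uniformly among linear maps, so that $h(x)$ is uniform for each $x\ne0$. At most $(m|\mathcal X|)^{2w}$ vectors have $|x|\le2w$, so (i) fails with probability at most $(m|\mathcal X|)^{2w}d^{-t}\to0$. Lemma~\ref{lem:hash}, with rate $\ell R$ and $\lambda=r\log_2d$, gives $\E_h\Delta_m\le\epsilon_m$. Since $\Delta_m\ge0$, for large $m$ some $h$ satisfies both (i) and $\Delta_m\le2\epsilon_m$.
\end{proof}

For large $m$, the linear map $L\triangleq h\circ\pi:(\Fd^2)^n\to\Fd^r$ is onto. Otherwise, $L(Z^n)$ would take at most $d^{r-1}$ values, which would force $\Delta_m\ge\log_2d$. Identify $\{0,1\}^k$ with a subset of $\Fd^{r-t}$, and call $(s,x)\in\{0,1\}^k\times\mathcal X^m$ \emph{valid} if $h(x)=(s,0)$. The protocol is as follows.

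\begin{itemize}
\item \emph{Preshared state.} The parties share $|\psi_0\rangle^{\otimes m}$.
\item \emph{Commit phase.} To commit to $s$, Alice draws $U$ uniformly from $L^{-1}(s,0)$, applies $W_U$ to her $n$ qudits, and sends them. Bob measures each block in the basis $\{|\psi_y\rangle\}$ and stores the outcomes $Y^m$ and the flags $G^m$ in $C_{\mathrm{com}}$.
\item \emph{Reveal phase.} Alice sends $D=(s,\pi(U))$. On receiving a pair $(s,x)$, Bob outputs $s$, and he accepts if and only if the pair is valid and
\begin{equation}
\sum_{j=1}^m\phi(G_j,Y_j-x_j)\le w/2 .
\label{eq:accept}
\end{equation}
\end{itemize}

The rate $k/n$ tends to $R$. Bob holds $mc$ qudits of the preshared state, so its Schmidt rank is at most $d^{mc}\le2^{nE}$, which equals $1$ when $E=0$. The lower bounds in Theorem~\ref{thm:main} therefore follow once we show that the three errors vanish.

\subsection{Security}
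\label{subsec:security}

For a fixed $e\in\mathcal X^m$, let $\Sigma_e\triangleq\sum_j\phi(G_j,N_j+e_j)$. Its terms are independent, so its variance is at most $m\max|\phi|^2$. By \eqref{eq:test}, $\E\Sigma_0=0$ and $\E\Sigma_e\ge|e|$. With $\delta_m\triangleq4m^{-1/3}\max|\phi|^2$, Chebyshev's inequality gives
\begin{equation}
\Prb[\Sigma_0>w/2]\le\delta_m,\qquad
\Prb[\Sigma_e\le w/2]\le\delta_m\quad\text{if }|e|\ge w .
\label{eq:cheb}
\end{equation}

\emph{Correctness.} An honest pair is valid, and $Y^m=\pi(U)+N^m$ by \eqref{eq:shift}. The sum in \eqref{eq:accept} is thus $\Sigma_0$, so the correctness error is at most $\delta_m$.

\emph{Hiding.} By \eqref{eq:shift}, Bob's systems $F^nB^nE_B$ are in the state $\E[\,|F^n\rangle\!\langle F^n|\otimes\Psi_{\pi(U+Z^n)}]$. Whatever he does, his final state is therefore the image of the law of $(F^n,U+Z^n)$ under a quantum channel that does not depend on $s$. Since $U$ is uniform on $L^{-1}(s,0)$ and independent of the noise,
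\[
\Prb[F^n=f,\,U+Z^n=v]=\frac{\Prb[F^n=f,\,L(Z^n)=L(v)-(s,0)]}{|\ker L|}.
\]
Hence, for every $s$,
\[
\big\|P_{F^n,U+Z^n}-P_{F^n}\times\mathrm{unif}\big\|_1
\overset{(a)}{=}\big\|P_{F^n,L(Z^n)}-P_{F^n}\times\mathrm{unif}\big\|_1
\overset{(b)}{\le}\sqrt{2\Delta_m\ln2},
\]
where $(a)$ holds because $L(v)-(s,0)$ takes each value in $\Fd^r$ exactly $|\ker L|=d^{2n-r}$ times, and $(b)$ is Pinsker's inequality, the relative entropy being $\Delta_m$. Let $\tau$ be the image of $P_{F^n}\times\mathrm{unif}$ under the quantum channel above. Channels contract the trace norm, so the hiding error is at most $\sqrt{2\Delta_m\ln2}$.

\emph{Binding.} Let $\Gamma$ be the state of $A^nE_BR_A$ that an arbitrary commit strategy produces before the channel acts. The extractor measures $E^n$ in the basis $\{|f,z\rangle\}$, thereby learning $Z^n$, and computes $\widetilde X\triangleq Y^m-\pi(Z^n)$. It then finds a valid pair $(\widetilde S,x^*)$ that minimizes $|\widetilde X-x^*|$, breaking ties by a fixed rule, and outputs $\widetilde S$.

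A reveal strategy amounts to a POVM $\{\Omega_o\}$ on $R_A$ with outcome $D$. By \eqref{eq:isometry} and \eqref{eq:shift},
\begin{align*}
\Prb[F^n=f,\,Z^n=z,\,\widetilde X=\tilde x,\,D=o]
&=q^{\otimes n}(f,z)\Tr\big[(W_z^\dagger\Psi_{\tilde x+\pi(z)}W_z\otimes\Omega_o)\Gamma\big]\\
&=q^{\otimes n}(f,z)\Tr\big[(\Psi_{\tilde x}\otimes\Omega_o)\Gamma\big].
\end{align*}
Thus the noise keeps its law $q^{\otimes n}$ when we condition on $\widetilde X=\tilde x$ and $D=(s,x)$, which also fixes $(\widetilde S,x^*)$. Bob rejects invalid pairs, so suppose that $(s,x)$ is valid and $s\ne\widetilde S$. Then $h(x-x^*)=(s-\widetilde S,0)\ne0$, and Lemma~\ref{lem:outer}(i) gives
\[
2w<|x-x^*|\le|\tilde x-x|+|\tilde x-x^*|\le2|\tilde x-x| .
\]
The sum in \eqref{eq:accept} is $\Sigma_{\tilde x-x}$, so by \eqref{eq:cheb} Bob accepts with conditional probability at most $\delta_m$. Averaging shows that the binding error is at most $\delta_m$. This completes the achievability proof.

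\section{Converse of Theorem \ref{thm:main}}
\label{sec:converse}

Take any $(n,k,K)$ protocol with errors $\alpha,\beta,\gamma$. Let Alice draw $S$ uniformly, keep it, and commit to it honestly, and let $\widetilde S$ be the outcome of the extractor for this strategy. Considering the honest reveal gives
\[
\Prb[\widetilde S\ne S]\le\Prb[J=1\text{ or }\widehat S\ne S]+\Prb[J=0,\widehat S\ne\widetilde S]\le\alpha+\gamma .
\]
The channel isometry, Bob's honest processing, and the extractor together form a fixed measurement of $A^nE_B$. By Fano's inequality and data processing,
\begin{equation}
(1-\alpha-\gamma)k-1\le I(S;\widetilde S)\le I(S;A^nE_B).
\label{eq:fano}
\end{equation}
We bound the right-hand side in two ways. First, $S$ is classical and the state of $E_B$ has rank at most $K$, so
\begin{equation}
I(S;A^nE_B)\le H(A^nE_B)\le n\log_2d+\log_2K .
\label{eq:dim}
\end{equation}
Second, let $V\triangleq F^nB^nE_B$, and record in a classical register the index $Z^n$ of the operator that the channel applied. Then
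\begin{align}
I(S;A^nE_B)&\overset{(a)}{\le}I(S;VZ^n)=I(S;V)+I(S;Z^n|V)\notag\\
&\overset{(b)}{\le}I(S;V)+H(Z^n|F^n)\notag\\
&\overset{(c)}{\le}\beta k+2+nH(Z|F),
\label{eq:noise}
\end{align}
where $(a)$ holds because applying $W_{Z^n}^\dagger$ to $B^n$ restores the state of $SA^nE_B$, and $(b)$ holds because $Z^n$ is classical, so that $H(Z^n|SV)\ge0$, and because $H(Z^n|V)\le H(Z^n|F^n)$.

For $(c)$, apply hiding to a receiver who stores $V$. The state of $SV$ is then within $\beta$ in trace norm of a product state with $S$ uniform, for which $H(S|V)=k$. The Alicki--Fannes--Winter inequality \cite[Lem.~2]{winter16} states that if two states of $SV$ are within $2\eta\le2$ in trace norm, then their values of $H(S|V)$ differ by at most $2\eta\log_2\dim S+(1+\eta)h_2(\eta/(1+\eta))$, where $h_2$ is the binary entropy. Taking $\eta=\beta/2$ gives $I(S;V)\le\beta k+2$.

Together, \eqref{eq:fano}, \eqref{eq:dim}, and \eqref{eq:noise} yield
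\[
(1-\alpha-\beta-\gamma)k\le\min\{nH(Z|F),\,n\log_2d+\log_2K\}+3 .
\]
Dividing by $n$ and letting the errors vanish proves all the upper bounds in Theorem~\ref{thm:main}.

\section{Concluding Remarks}
\label{sec:conclusion}

We obtained the noninteractive capacity theorem of \cite{chou}, under its original hypotheses, from one hashing inequality, the shift rule \eqref{eq:shift}, and a threshold test. The results of \cite{chou} on interactive protocols are separate from this theorem, and we have not revisited them.

The resulting protocol also has a compact description. At a fixed rate, all quantum operations act on blocks of constant size. Alice samples a solution of a linear system, and Bob verifies with one matrix--vector product and a sum of $m$ table entries. By Markov's inequality in the proof of Lemma~\ref{lem:outer}, a uniformly random $h$ is suitable with probability tending to one. We do not give an explicit choice of $T$ and $h$ in general, and we have not tried to optimize the decay of the errors.

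\end{document}
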